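# From Causal Models to Credal Networks (by the Chain Rule)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zaffalon, Antonucci and Cabañas showed that, in a quasi-Markovian structural causal model, the exogenous distributions that reproduce the observed distribution are described by a separate linear system for each exogenous variable. The model thus becomes a credal network. Existing proofs use arc reversal or the theory of confounded components. We give a short proof that needs neither. Substituting observed values into a structural equation produces an event about a single exogenous variable, and the linear constraints are the chain rule for these events. The argument also determines exactly which empirical distributions the theorem holds for, and it extends to distributions with zeros.

## 1. Introduction

Observations rarely determine the distribution of the hidden causes behind them. In a structural causal model (Pearl, 2009), a causal query must therefore be evaluated over all the exogenous distributions that agree with the data. At first sight these are the solutions of a polynomial system that couples all the exogenous variables.

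The main result of Zaffalon et al. (2020, Theorem 2) is that this system splits into separate linear ones when each endogenous variable has one exogenous parent. Its solutions then form a *credal network* (Cozman, 2000). Their proof transforms the causal diagram by arc reversals (Shachter, 1986). The journal version (Zaffalon et al., 2024, Theorem 4) has a second proof, in a setting that takes the confounded-component factorization of Tian (2002) as given. Recent uses of such constraints (Sachs et al., 2026; Bellot, 2026) also build on that theory, which originates with Tian and Pearl (2002a,b).

In this paper we prove the theorem from the definitions of independence and conditional probability. We start from a known observation: an endogenous state occurs exactly when it satisfies all the structural equations (e.g., Correa et al., 2021, Theorem 2). We then apply the chain rule to the equations themselves, regarded as events. Each factor turns out to be an observable conditional probability, and their product is the required constraint.

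Section 2 fixes the notation. Section 3 states the problem and its Markovian solution, and Section 4 gives the general theorem. Section 5 compares the argument with earlier ones, and Section 6 concludes. The proofs are in Appendix A.

## 2. Background Material

### 2.1 Bayesian and Credal Networks

Every variable $X$ takes values in a finite set $\Omega_X$. Sets of variables are in bold. When a joint state $\mathbf x$ is fixed, lowercase symbols denote the values it assigns to the corresponding variables.

A Bayesian network attaches to each node of a directed acyclic graph one probability mass function (PMF) for each state of its parents. A credal network attaches sets of PMFs, called *credal sets*. It represents all the Bayesian networks obtained by choosing freely from these sets.

### 2.2 Structural Causal Models

A *quasi-Markovian* structural causal model $M$ has finite sets $\mathbf X$ and $\mathbf U$ of endogenous and exogenous variables. Each $X\in\mathbf X$ has a structural equation (SE)

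$$X=f_X(U_X,\underline{\mathrm{Pa}}(X)),$$

with one exogenous parent $U_X\in\mathbf U$ and endogenous parents $\underline{\mathrm{Pa}}(X)\subseteq\mathbf X$. The diagram of these parent relations is acyclic. We write $\mathrm{Ch}(U):=\{X:U_X=U\}$ for the children of $U$, so each $X$ belongs to exactly one of these sets. The model is *Markovian* if each $U$ has one child.

A *specification* $P$ is a choice of a PMF $P(U)$ for each $U\in\mathbf U$, with the exogenous variables mutually independent. Evaluating the SEs in a topological order makes $\mathbf X$ a function of $\mathbf U$, so $P$ induces a PMF $P(\mathbf X)$.

For $\mathbf x\in\Omega_{\mathbf X}$, define the events

$$E_X(\mathbf x):=\{f_X(U_X,\underline{\mathrm{pa}}(X))=x\},\qquad A_U(\mathbf x):=\bigcap_{X\in\mathrm{Ch}(U)}E_X(\mathbf x).$$

Here $x$ and $\underline{\mathrm{pa}}(X)$ are constants read from $\mathbf x$. Hence $E_X(\mathbf x)$ is determined by $U_X$ alone, and $A_U(\mathbf x)$ by $U$ alone. In particular, $P(A_U(\mathbf x))$ is linear in $P(U)$: it is the sum of $P(u)$ over the states $u$ with $f_X(u,\underline{\mathrm{pa}}(X))=x$ for all $X\in\mathrm{Ch}(U)$.

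## 3. Recovering the Exogenous Distributions

### 3.1 Compatible Specifications

Let $\tilde P(\mathbf X)$ be a strictly positive PMF. The set we want to describe is

$$\mathcal K_{M,\tilde P}:=\{P: P(\mathbf x)=\tilde P(\mathbf x)\text{ for all }\mathbf x\in\Omega_{\mathbf X}\}.$$

Suppose it is a Cartesian product $\prod_{U}K(U)$ of credal sets. Then these sets and the SEs form a credal network whose members are exactly the causal models compatible with $\tilde P$.

### 3.2 Markovian Case

If $X$ is the only child of $U$, Algorithm 1 of Zaffalon et al. (2020) defines $K(U)$ as the set of PMFs $P(U)$ such that

$$P(E_X(\mathbf x))=\tilde P(x\mid\underline{\mathrm{pa}}(X))\quad\text{for all }\mathbf x\in\Omega_{\mathbf X}.\tag{1}$$

**Theorem 1** (Zaffalon et al., 2020). *If $M$ is Markovian and $\tilde P$ is strictly positive and induced by some specification, then $\mathcal K_{M,\tilde P}=\prod_U K(U)$.*

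Those authors introduce $\tilde P$ as the PMF induced by the true exogenous distributions, and later allow it to be an estimate. Some link between $\tilde P$ and $M$ must be kept, as the next example shows.

**Example 1.** Let $X_1=U_1$ and $X_2=U_2$ be binary. Let $\tilde P(x_1,x_2)$ be $0.4$ if $x_1=x_2$ and $0.1$ otherwise. By Equation (1), each $K(U_i)$ consists of the uniform PMF. But $\mathcal K_{M,\tilde P}$ is empty, because every specification makes $X_1$ and $X_2$ independent.

Theorem 2 below settles what happens for an arbitrary $\tilde P$.

## 4. Allowing for Confounders

A small model already displays the whole argument.

**Example 2.** Take the chain $X_1\to X_2\to X_3\to X_4$. Let $U$ be the exogenous parent of $X_1$ and $X_4$, and let $X_2$ and $X_3$ have their own exogenous parents. Suppose $P$ induces $\tilde P$, fix $\mathbf x$, and write $E_i:=E_{X_i}(\mathbf x)$. Since $E_2$ and $E_3$ do not involve $U$,

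$$\tilde P(x_4\mid x_1,x_2,x_3)=P(E_4\mid E_1\cap E_2\cap E_3)=P(E_4\mid E_1).$$

The value $x_2$ appears in neither $E_1$ nor $E_4$, so this number is also $\tilde P(x_4\mid x_1,x_3)$. Multiplying by $P(E_1)=\tilde P(x_1)$ gives a linear constraint on $P(U)$:

$$P(E_1\cap E_4)=\tilde P(x_1)\,\tilde P(x_4\mid x_1,x_3).$$

In general, choose for each $U$ a topological order of $\mathbf X$. Different exogenous variables may use different orders. Let $X_U^1,\dots,X_U^{n_U}$ be the children of $U$ in its order. For $X=X_U^k$, set

$$\mathbf W_X:=\{X_U^1,\dots,X_U^{k-1}\}\cup\underline{\mathrm{Pa}}(X_U^1)\cup\dots\cup\underline{\mathrm{Pa}}(X_U^k).\tag{2}$$

All these variables precede $X$ in that order. Let $K(U)$ be the set of PMFs $P(U)$ such that

$$P(A_U(\mathbf x))=\prod_{X\in\mathrm{Ch}(U)}\tilde P(x\mid\mathbf w_X)\quad\text{for all }\mathbf x\in\Omega_{\mathbf X}.\tag{3}$$

This is the output of Algorithm 2 of Zaffalon et al. (2020), whose line 7 is Equation (3). A variable listed more than once in the loops of that algorithm is understood to receive a single value, since otherwise line 7 would condition on an empty event.

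**Theorem 2.** *Let $M$ be quasi-Markovian and $\tilde P$ strictly positive. If $\tilde P$ is induced by some specification, then*

$$\mathcal K_{M,\tilde P}=\prod_{U\in\mathbf U}K(U).$$

*More generally, this equality holds whenever*

$$\tilde P(\mathbf x)=\prod_{X\in\mathbf X}\tilde P(x\mid\mathbf w_X)\quad\text{for all }\mathbf x\in\Omega_{\mathbf X}.\tag{4}$$

*If Equation (4) fails, then $\mathcal K_{M,\tilde P}$ is empty.*

The first assertion is Theorem 2 of Zaffalon et al. (2020). The second corresponds to the journal formulation, where $\tilde P$ is supplied in factorized form. With the third, they cover every case: the equality fails exactly when Equation (4) fails and all the $K(U)$ are nonempty, as in Example 1. The surjectivity of the SEs assumed in those papers is not needed.

**Remark 1** (Larger conditioning sets). The proof uses only that $\mathbf W_X$ consists of predecessors of $X$ and contains the variables in Equation (2). It therefore applies unchanged to the sets of Zaffalon et al. (2024), which contain all the predecessors of $X$ among the children of $U_X$ and their endogenous parents.

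**Remark 2** (Zero probabilities). Theorem 2 holds for every PMF $\tilde P$, provided that Equation (3) is imposed only when its right-hand side is defined, and Equation (4) only when $\tilde P(\mathbf x)>0$.

## 5. Relation to Earlier Proofs

The difficulty in Theorem 2 is to show that every compatible specification satisfies Equation (3). We compare the ways of doing so.

*Arc reversal.* Zaffalon et al. (2020, Appendix A) reverse the arcs leaving $U$ one at a time. They invoke Shachter's theorem to preserve acyclicity and the joint PMF. They then compute the new parent sets by induction, compare the two factorizations, and sum out $U$.

*Confounded components.* The left-hand side of Equation (3) is a *c-factor*, and its expression by observable conditional probabilities is due to Tian and Pearl (2002a, Lemma 1). Quoting that result makes Theorem 2 quick, but the result contains the difficulty. Its proof in Tian and Pearl (2002b, Lemmas 1 and 2, Corollary 1) defines a function $Q[S]$ for every set $S$ of endogenous variables and establishes a marginalization lemma for ancestral sets. It then proves the product formula and the reduction of the conditioning sets by a simultaneous induction over the components of subgraphs.

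*The chain rule.* In Appendix A these steps are replaced by one cancellation, Equation (6). It shows at once that the observable conditional probabilities depend only on $(x,\mathbf w_X)$ and that they are the chain-rule factors of $P(A_U(\mathbf x))$. The proof uses no modified graph, separation criterion or auxiliary theorem.

The other ingredients are known. Equation (5) is the consistency property of potential outcomes in event form, and it underlies the ancestral set factorization of Correa et al. (2021, Theorem 2). Their Theorem 3 splits the probability of such a conjunction over confounded components and states a counterfactual version of the Tian–Pearl formula. Zhao (2025) combines the same splitting with the Hammersley–Clifford theorem to derive a Markov property. Dropping conditioning variables on which a conditional probability does not depend is also standard (e.g., Richardson and Robins, 2023, Theorem 10). Our contribution is the direct derivation of Theorem 2, and we claim no novelty for the c-factor formula itself.

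## 6. Conclusions

The credal representation of a quasi-Markovian model follows from grouping the events $E_X(\mathbf x)$ in two ways. Taken in topological order, they describe the observations. Taken by exogenous parent, they form independent blocks. The chain rule within a block gives the linear constraints, and the product over blocks returns the observed distribution.

## Appendix A. Proofs

**Proof of Theorem 2.** Let $X_1,\dots,X_n$ be any topological order. Fix $\mathbf x$ and write $E_i:=E_{X_i}(\mathbf x)$. If $X_1,\dots,X_{i-1}$ take their values in $\mathbf x$, so do the endogenous parents of $X_i$, and then $X_i=x_i$ holds exactly when $E_i$ does. Hence, for every $i$,

$$\{X_1=x_1,\dots,X_i=x_i\}=E_1\cap\dots\cap E_i.\tag{5}$$

*The constraints are necessary.* Let $P\in\mathcal K_{M,\tilde P}$. Fix $U$, use the order chosen for it, and put $I:=\{i:X_i\in\mathrm{Ch}(U)\}$. For $i\in I$,

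$$\tilde P(x_i\mid x_1,\dots,x_{i-1})=P\Big(E_i\,\Big|\,\bigcap_{j<i}E_j\Big)=P\Big(E_i\,\Big|\,\bigcap_{j<i,\ j\in I}E_j\Big)=:\theta_i.\tag{6}$$

The first equality follows from Equation (5), and the conditioning is legitimate because $\tilde P>0$. For the second, $E_i$ and the retained events are determined by $U$, while the discarded events are determined by the other exogenous variables. By independence, the probability of the intersection of the discarded events cancels from numerator and denominator.

By Equation (2), the events defining $\theta_i$ depend on $\mathbf x$ only through $x_i$ and $\mathbf w_{X_i}$. Now $\tilde P(x_i\mid\mathbf w_{X_i})$ is a weighted average of the left-hand side of Equation (6) over the states $(x_1,\dots,x_{i-1})$ that agree with $\mathbf w_{X_i}$. Every term of this average is $\theta_i$, so $\tilde P(x_i\mid\mathbf w_{X_i})=\theta_i$. The chain rule gives

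$$P(A_U(\mathbf x))=P\Big(\bigcap_{i\in I}E_i\Big)=\prod_{i\in I}\theta_i=\prod_{i\in I}\tilde P(x_i\mid\mathbf w_{X_i}),$$

which is Equation (3). Thus $\mathcal K_{M,\tilde P}\subseteq\prod_U K(U)$.

*The constraints are sufficient.* Let $P\in\prod_U K(U)$. Using in turn Equation (5) with $i=n$, independence, and Equation (3), we get

$$P(\mathbf x)=P\Big(\bigcap_{U\in\mathbf U}A_U(\mathbf x)\Big)=\prod_{U\in\mathbf U}P(A_U(\mathbf x))=\prod_{X\in\mathbf X}\tilde P(x\mid\mathbf w_X).\tag{7}$$

If Equation (4) holds, this says that $P\in\mathcal K_{M,\tilde P}$, and the two sets are equal.

Finally, suppose some $P$ induces $\tilde P$. By necessity it lies in $\prod_U K(U)$, so it satisfies Equation (7), which is then Equation (4). This proves the first and last assertions of the theorem. ∎

**Proof of Theorem 1.** In a Markovian model, $\mathbf W_X=\underline{\mathrm{Pa}}(X)$ and Equation (3) reduces to Equation (1). Apply Theorem 2. ∎

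**Proof of Remark 2.** For necessity, take $\mathbf x$ with $\tilde P(\mathbf w_{X_i})>0$ for all $i\in I$. Average only over the states $(x_1,\dots,x_{i-1})$ of positive probability that agree with $\mathbf w_{X_i}$. There is at least one, so $\theta_i$ is defined and the argument is unchanged.

For sufficiency, Equation (7) holds whenever $\tilde P(\mathbf x)>0$. Under Equation (4), the PMFs $P(\mathbf X)$ and $\tilde P(\mathbf X)$ therefore agree on the support of $\tilde P$. Both have total mass one, so they agree everywhere. The final paragraph of the proof applies as before. ∎
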